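# A Short Proof of Dynamic Regret Bounds for Zeroth-order Distributed Online Optimization under Byzantine Edge Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary who corrupts communication links can steer the weights with which a network averages. Liu, Tang and Mei showed that two zeroth-order algorithms nevertheless reach consensus and, for slowly moving minimizers, have sublinear dynamic regret. Their proof has three stages: a limit theorem for products of stochastic matrices, a consensus estimate, and a descent analysis of the network average. We obtain the regret rates without these stages. Mixing and descent together form one proximal step. Its three-point inequality contains a negative quadratic term, and this term absorbs the whole cost of disagreement. The same inequality also gives consensus. The argument treats both algorithms at once, under the original assumptions and for all nonincreasing stepsizes.

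**Key words:** Distributed online optimization; Byzantine attacks; Push-sum; Dynamic regret; Three-point inequality.

## 1 Introduction

### 1.1 Background and motivation

In distributed online convex optimization, a network tracks the minimizer of a sum of changing private losses. Liu, Tang and Mei [1] study this task when the graph is directed and time-varying, only function values can be observed, and messages on some links are forged. Their main results [1, Theorems 2 and 4] bound the dynamic regret of a randomized and a deterministic algorithm.

For a single agent, such bounds follow by telescoping one inequality. In a network there is an additional error, proportional to the disagreement between agents, and it is usually controlled by a separate theory. We show that the inequality being telescoped already controls it.

### 1.2 Literature review

The rescaled push-sum update of [1] builds on Xiong et al. [2]. Both papers import geometric convergence of products of stochastic matrices and unroll the iteration to bound the disagreement. They then analyze a weighted average of the states. This average does not itself follow a projected gradient step, so the projection errors need further estimates.

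Lin and Liu [3] simplified the analysis of unconstrained push-sum methods by identifying the weights of this average with the push-sum variables. They still use convergence of matrix products. Alghunaim [4] recently gave a one-step Lyapunov analysis of gradient tracking. It concerns smooth objectives and doubly stochastic matrices, and it assumes that products over a window contract.

Our ingredients are classical:

- The three-point inequality is standard for proximal methods [5].
- Sums of squared distances serve as potentials in [6]. Weighted versions, with their exact decrease under averaging, appear in [7, 8].
- Quadratic decrease is related to connectivity in [9] over time windows and in [10] along paths.
- The lower bound on push-sum variables follows [11], and the smoothing identity is from [12].

Two works are close in spirit to our main step. For a fixed symmetric matrix, decentralized gradient descent can be viewed as penalizing disagreement quadratically with weight $1/\alpha$ [13]. Margellos et al. [14] absorb network errors into the negative term of a local proximal step, after bounding those errors through matrix products. Here the proximal step includes the mixing, so its negative term sees the edges directly. We have not found this argument in earlier regret analyses.

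**Table 1.** What the proofs of the rates use.

| Reference | Matrix products | Prior consensus estimate | Network average |
|---|---|---|---|
| [1], [2] | Yes | Yes | Yes |
| [3] (offline, unconstrained) | Yes | Yes | Yes |
| This work | No | No | No |

### 1.3 Contributions

a) We prove the convex and strongly convex regret rates of both algorithms by one telescoping argument, with explicit constants. About the network we need only that the push-sum variables are bounded below and that a certain finite graph is connected.

b) The same one-step inequality, applied with another comparison point, gives consensus. It also gives the particular remainder term that [1] states for strongly convex losses and arbitrary nonincreasing stepsizes.

Section 2 recalls the model and the algorithms. Section 3 states the results and compares them with [1], and Section 4 concludes. The proofs are in the appendices and assume no result of [1].

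*Notation.* Norms are Euclidean. We write $\mathbb B$ and $\mathbb S$ for the unit ball and sphere of $\mathbb R^d$, $\mathbf e^k$ for the coordinate vectors, and $\mathcal P_Y$ for projection onto a closed convex set $Y$.

## 2 Problem Formulation and Algorithms

Everything in this section is taken from [1].

### 2.1 Problem formulation

Agent $i\in V=\{1,\dots,n\}$ has losses $f_t^i:X\to\mathbb R$, $t\ge0$, which do not depend on the algorithm's random choices. Put $f_t=\sum_i f_t^i$, choose $x_t^*\in\arg\min_X f_t$, and let $\theta_t=\|x_{t+1}^*-x_t^*\|$. The dynamic regret of agent $k$ is
$$\mathrm{regret}_T^{D,k}=\sum_{t=1}^T\big(f_t(x_t^k)-f_t(x_t^*)\big).$$

An edge $(i,j)$ carries messages from $j$ to $i$. The set $E_t^r$ of trusted edges at time $t$ contains all self-loops and is known to the receivers. Messages on other edges may be altered arbitrarily.

**Assumption 1.** $X\subset\mathbb R^d$ is convex and compact, and $r\mathbb B\subset X$ for some $r>0$. Set $M=\max_{x\in X}\|x\|$.

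**Assumption 2.** Every $f_t^i$ is convex and differentiable, with $\|\nabla f_t^i\|\le L$ on $X$.

**Assumption 3.** For some integer $B_0\ge1$, the trusted edges of any $B_0$ consecutive rounds form a strongly connected graph. Scalars can be returned safely along trusted edges within a round.

**Assumption 4.** The perturbation radii satisfy $r>\delta_0\ge\delta_1\ge\cdots>0$ and $\delta_t\to0$.

**Assumption 5** (Algorithm 2 only). Every $f_t^i$ is twice differentiable, with $|\partial_k^2f_t^i|\le L_H$ on $X$ for all $k$.

These assumptions are in force throughout.

### 2.2 Mixing and update rule

Agent $i$ filters its nontrusted messages. It projects each accepted message onto the convex hull of its trusted neighbors' states and writes the result as a convex combination of those states. The score $s_t[i,j]$ of a trusted neighbor $j$ is $1$ plus the coefficients that $j$ receives. All other scores are $0$.

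At most $n-1$ messages are accepted, so trusted scores lie in $[1,n]$. Under any attack, the weights $a_t^{ij}=s_t[i,j]/\sum_l s_t[l,j]$ therefore satisfy
$$a_t^{ij}\ge0,\qquad \sum_i a_t^{ij}=1,\qquad a_t^{ij}\ge n^{-2}\ \text{ for }(i,j)\in E_t^r. \tag{1}$$
We use nothing else about the filter.

Let $X_\delta=(1-\delta/r)X$, $x_0^i\in X_{\delta_0}$ and $z_0[i]=1/n$. With $w_t^{ij}=a_t^{ij}z_t[j]$ and stepsizes $\alpha_t>0$, the update is
$$z_{t+1}[i]=\sum_j w_t^{ij},\qquad y_t^i=\frac{\sum_j w_t^{ij}x_t^j}{z_{t+1}[i]},\qquad x_{t+1}^i=\mathcal P_{X_{\delta_t}}\Big(y_t^i-\frac{\alpha_tG_t^i}{z_{t+1}[i]}\Big). \tag{2}$$
The array $w_t$ has row sums $z_{t+1}$ and column sums $z_t$, and each $z_t$ is a probability vector. The convex sets $X_{\delta_t}$ increase with $t$, so $x_t^i,y_t^i\in X_{\delta_t}$.

### 2.3 Zeroth-order directions

**Algorithm 1** draws $\omega_t^i$ uniformly from $\mathbb S$, independently of everything preceding the draw, and uses
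$$G_t^i=\frac d{2\delta_t}\big[f_t^i(y_t^i+\delta_t\omega_t^i)-f_t^i(y_t^i-\delta_t\omega_t^i)\big]\omega_t^i.$$

**Algorithm 2** uses
$$G_t^i[k]=\frac{f_t^i(y_t^i+\delta_t\mathbf e^k)-f_t^i(y_t^i-\delta_t\mathbf e^k)}{2\delta_t},\qquad k=1,\dots,d.$$

All queries are feasible because $X_\delta+\delta\mathbb B\subset X$.

## 3 Consensus and Regret Bounds

The analysis uses a potential, a dissipation and a diameter:
$$W_t(u)=\sum_i z_t[i]\,\|x_t^i-u\|^2,\qquad D_t=\sum_{i,j}w_t^{ij}\,\|x_{t+1}^i-x_t^j\|^2,$$
$$\Delta_t=\operatorname{diam}\{x_s^i: i\in V,\ t\le s\le t+B_0\}.$$
The dissipation compares the *new* state of a receiver with the *old* state of a sender. It therefore measures both disagreement and motion, and it controls $\Delta_t$ for purely geometric reasons.

**Lemma 1.**

a) There is a constant $\xi$ such that $z_t[i]\ge1/\xi$ for all $i$ and $t$ on every run. One may take $\xi=n^{2nB_0}$.

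b) For any such $\xi$, put $R=2n^3B_0\xi$. Then
$$\Delta_t^2\le R\sum_{s=t}^{t+B_0-1}D_s. \tag{3}$$

*Proof:* See Appendix B.

### 3.1 One-step inequalities

In the analysis, the algorithms differ only through the following quantities.

**Table 2.** Parameters of the two algorithms.

| | Algorithm 1 | Algorithm 2 |
|---|---|---|
| Norm bound $L_G$ | $dL$ | $L+\delta_0\sqrt d\,L_H$ |
| Bias $b$ | $L$ | $2M\sqrt d\,L_H$ |
| Comparison point $u_t$ | $(1-\delta_t/r)x_t^*$ | $x_t^*$ |
| Bound $\vartheta_t$ on $\lVert u_{t+1}-u_t\rVert$ | $\theta_t+\frac Mr(\delta_t-\delta_{t+1})$ | $\theta_t$ |
| $K_\delta$ | $n(b+LM/r)$ | $n(b+L_GM/r)$ |

For Algorithm 2, all statements below hold on every run with the expectations removed. The value $\sigma=0$ stands for plain convexity.

**Lemma 2.** We have $\|G_t^i\|\le L_G$. If $f_t^i$ is $\sigma$-strongly convex, then for every fixed $u\in X$,
$$\mathbb E\Big[f_t^i(y_t^i)-f_t^i(u)+\frac\sigma2\|y_t^i-u\|^2\Big]\le\mathbb E\langle G_t^i,y_t^i-u\rangle+b\delta_t. \tag{4}$$

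*Proof:* See Appendix C.

By (2), $x_{t+1}^i$ minimizes $\alpha_t\langle G_t^i,x\rangle+\frac12\sum_jw_t^{ij}\|x-x_t^j\|^2$ over $X_{\delta_t}$. The next lemma is the three-point inequality of this proximal step, summed over the agents.

**Lemma 3.** On every run and for every $u\in X$,
$$\sum_i\langle G_t^i,x_{t+1}^i-u\rangle\le\frac{W_t(u)-W_{t+1}(u)-D_t}{2\alpha_t}+nL_G\operatorname{dist}(u,X_{\delta_t}). \tag{5}$$

*Proof:* See Appendix D.

The idea of the regret proof is now visible. Treating all states in a window as one point costs a multiple of $\Delta_t$. By (3) and (5), we gain a multiple of $\Delta_t^2/\alpha_t$. The net cost is $O(\alpha_t)$, whatever the size of $\Delta_t$.

### 3.2 Main results

Let $\bar x_t=\sum_i z_t[i]x_t^i$.

**Theorem 1 (Consensus).** The following hold for both algorithms on every run.

i) With $\mu=(1-\frac1{5R})^{1/B_0}$, for all $t\ge1$ and $i\in V$,
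$$\|x_t^i-\bar x_t\|\le2\sqrt\xi\Big(M\mu^t+\sqrt{2R}\,nL_G\sum_{s=1}^{t-1}\mu^{t-s}\alpha_s\Big).$$
In particular, the agents reach consensus if $\alpha_t\to0$.

ii) If $\{\alpha_t\}_{t\ge1}$ is nonincreasing, then
$$\sum_{t=1}^T\Delta_t\le5RB_0\Big(M+\sqrt{2R}\,nL_G\sum_{t=1}^T\alpha_t\Big).$$

*Proof:* See Appendix E.

For the regret bounds, set
$$K=n(L+L_G+2M\sigma),\qquad K_1=2MB_0K,\qquad K_2=\tfrac12RB_0K^2,$$
$$c_t=\frac1{\alpha_t}-\frac1{\alpha_{t-1}}-\sigma n,\qquad Q_T=2M\sum_{t=1}^T\frac{\vartheta_t}{\alpha_t}+K_\delta\sum_{t=1}^T\delta_t.$$

**Theorem 2 (Dynamic regret).** Let $\{\alpha_t\}_{t\ge1}$ be positive and nonincreasing. The following hold for both algorithms and every agent $k$.

i) For convex losses, with $\sigma=0$,
$$\mathbb E\big[\mathrm{regret}_T^{D,k}\big]\le K_1+\frac{2M^2}{\alpha_T}+K_2\sum_{t=1}^T\alpha_t+Q_T. \tag{6}$$
This is $O(\sqrt T)+o(T)$ when $\alpha_t=1/\sqrt{t+1}$, $\delta_t=C_\delta/\sqrt{t+1}$ with $0<C_\delta<r$, and $\theta_t/\alpha_t\to0$.

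ii) If all $f_t^i$ with $t\le T$ are $\sigma$-strongly convex, then
$$\mathbb E\big[\mathrm{regret}_T^{D,k}\big]\le K_1+\frac{2M^2}{\alpha_1}+K_2\sum_{t=1}^T\alpha_t+Q_T+\frac12\sum_{t=2}^Tc_t\,\mathbb EW_t(u_t). \tag{7}$$
For $\sigma>0$, this is $O(\log T)+o(T)$ when $\alpha_t=1/(\sigma n(t+C_\alpha))$, $\delta_t=C_\delta/(t+1)$ with $C_\alpha>0$ and $0<C_\delta<r$, and $\theta_t/\alpha_t\to0$.

iii) Inequality (7) also holds with $\|\bar x_t-u_t\|^2$ in place of $W_t(u_t)$, and with $K_1,K_2$ replaced by
$$K_1'=5RB_0MK',\qquad K_2'=8R^{3/2}B_0nL_GK',\qquad\text{where }K'=K+nL_G.$$

*Proof:* See Appendix F. Parts i) and ii) do not use Theorem 1.

### 3.3 Comparison with the original bounds

Parts i) and iii), together with the two rates, give Theorems 2 and 4 of [1]. Since $W_t(u)\ge\|\bar x_t-u\|^2$, part iii) adds something to part ii) only when some $c_t$ is positive. The terms involving $1/\alpha_T$, $1/\alpha_1$, $\theta_t$, $\delta_t$ and $c_t$ are those of [1], except that $K_\delta$ is smaller by $nL$ for Algorithm 1.

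In place of our two network constants, [1] has
$$C_1=\Lambda M(4+n\tau),\qquad C_2=\tfrac12\xi^2L_G^2+\Lambda(n\tau+2)\xi L_G,\qquad \tau=\frac C{1-\lambda}.$$
Here $\Lambda=2\xi L_G+n(2M\sigma+2L+L_G)$ for Algorithm 1, and $\Lambda=2\xi L_G+n(2M\sigma+3L)$ for Algorithm 2. As $\xi\ge n$, in both cases
$$\Lambda\ge2n(L+L_G+M\sigma)\ge K'. \tag{8}$$

The constants $C$ and $\lambda$ are left unspecified in [1]. They come from an upper bound $C\lambda^{t-s}$ on the convergence of matrix products, which stays valid when $C$ is enlarged. Once $\tau\ge8B_0R^{3/2}$, (8) gives
$$K_1\le K_1'\le C_1,\qquad K_2\le K_2'\le C_2.$$
For $K_2\le K_2'$ we used $K\le6nL_G$. This holds because $\sigma\|x\|^2\le\langle\nabla f_t^i(x)-\nabla f_t^i(0),x\rangle\le2L\|x\|$ on $X$, so that $M\sigma\le2L$.

**Remark 1 (Size of the constants).** The orders in $d$ agree with [1]. The constant $K_2$ is linear in $\xi$, which can be exponentially large in $n$, whereas $C_2$ is quadratic in $\xi$ and also contains $\tau$. For a network known to mix quickly, $C_2$ can nevertheless be smaller. Appendix G shows that our proof can use such knowledge: given any valid pair $(C,\lambda)$, it returns the bounds with $C_1$ and $C_2$ themselves.

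## 4 Conclusion

The regret bounds of [1] follow from the three-point inequality once mixing is counted as part of the proximal step. The attack enters only through (1), and the gradient estimator only through Lemma 2. The proof therefore covers any other filter and estimator with those properties.

## Appendix A. Elementary facts

Projection onto a closed convex set $Y$ is nonexpansive, and $\langle\mathcal P_Y(p)-p,\mathcal P_Y(p)-u\rangle\le0$ for $u\in Y$.

For $x,x',u\in X$, factoring the difference of squares gives
$$\big|\,\|x-u\|^2-\|x'-u\|^2\big|\le4M\|x-x'\|. \tag{A.1}$$

With $v_t=W_t(\bar x_t)^{1/2}$, expanding the square gives
$$W_t(u)=\|\bar x_t-u\|^2+v_t^2. \tag{A.2}$$

Let $f$ be Lipschitz on $y+\delta\mathbb B$, and let $\omega$ and $\zeta$ be uniform on $\mathbb S$ and $\mathbb B$. The divergence theorem gives, as in [12],
$$\frac d\delta\,\mathbb E\big[f(y+\delta\omega)\,\omega\big]=\mathbb E\,\nabla f(y+\delta\zeta). \tag{A.3}$$

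## Appendix B. Proof of Lemma 1

a) By (1), $z_{s+1}[i]\ge n^{-2}z_s[j]$ whenever $(i,j)\in E_s^r$. Let $N=(n-1)B_0$. For $t\le N$, the self-loops give $z_t[i]\ge n^{-2N-1}$.

For $t>N$, let $U_m=\{i:z_{t-N+m}[i]\ge n^{-2m-1}\}$. The set $U_0$ is nonempty, and $U_m\subset U_{m+1}$ by the self-loops. If $U_m\ne V$, a trusted edge leaves $U_m$ within the next $B_0$ rounds, so $U_{m+B_0}$ is strictly larger. Hence $U_N=V$. In both cases $z_t[i]\ge n^{-2N-1}\ge n^{-2nB_0}$.

b) Form an undirected graph on $V\times\{t,\dots,t+B_0\}$ by joining $(j,s)$ to $(i,s+1)$ whenever $(i,j)\in E_s^r$. The self-loops connect all copies of each agent, so the graph is connected by Assumption 3.

Any two vertices are thus joined by a simple path with fewer than $n(B_0+1)\le2nB_0$ edges. These edges correspond to distinct terms $w_s^{ij}\|x_{s+1}^i-x_s^j\|^2$ of $\sum_{s=t}^{t+B_0-1}D_s$, each with $w_s^{ij}\ge1/(n^2\xi)$. The triangle and Cauchy–Schwarz inequalities along the path give (3). ∎

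## Appendix C. Proof of Lemma 2

We drop the indices $i$ and $t$.

*Algorithm 1.* Since $f$ is $L$-Lipschitz, $\|G\|\le dL$. Condition on $y$, and let $p=y+\delta\zeta$ with $\zeta$ uniform on $\mathbb B$. By (A.3) and the symmetry of $\omega$, we have $\mathbb EG=\mathbb E\nabla f(p)$. Strong convexity gives
$$f(p)-f(u)+\frac\sigma2\|p-u\|^2\le\langle\nabla f(p),p-u\rangle\le\langle\nabla f(p),y-u\rangle+L\delta.$$
The left side is convex in $p$, and $\mathbb Ep=y$. Jensen's inequality gives (4).

*Algorithm 2.* By the mean value theorem, $G[k]=\partial_kf(y+h\mathbf e^k)$ for some $|h|\le\delta$. Hence $\|G-\nabla f(y)\|\le\sqrt d\,L_H\delta$, and so $\|G\|\le L_G$. Strong convexity at $y$, together with $\|y-u\|\le2M$, gives (4). ∎

## Appendix D. Proof of Lemma 3

Let $p=y_t^i-\alpha_tG_t^i/z_{t+1}[i]$ and $u'=\mathcal P_{X_{\delta_t}}(u)$. Since $x_{t+1}^i=\mathcal P_{X_{\delta_t}}(p)$ and $y_t^i\in X_{\delta_t}$,
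$$\langle x_{t+1}^i-p,\,x_{t+1}^i-u\rangle\le\langle x_{t+1}^i-p,\,u'-u\rangle\le\|y_t^i-p\|\,\|u'-u\|.$$
Multiplying by $z_{t+1}[i]$ gives
$$\alpha_t\langle G_t^i,x_{t+1}^i-u\rangle\le z_{t+1}[i]\,\langle y_t^i-x_{t+1}^i,\,x_{t+1}^i-u\rangle+\alpha_tL_G\|u'-u\|. \tag{D.1}$$

Next, take the identity $2\langle x-x',x'-u\rangle=\|x-u\|^2-\|x'-u\|^2-\|x-x'\|^2$ with $x=x_t^j$ and $x'=x_{t+1}^i$. Multiply it by $w_t^{ij}$ and sum over $i,j$. The row and column sums of $w_t$ yield
$$2\sum_iz_{t+1}[i]\,\langle y_t^i-x_{t+1}^i,\,x_{t+1}^i-u\rangle=W_t(u)-W_{t+1}(u)-D_t. \tag{D.2}$$
Summing (D.1) over $i$ and inserting (D.2) proves (5). ∎

## Appendix E. Proof of Theorem 1

By definition $v_t,v_{t+B_0}\le\Delta_t$, and (A.2) with $u=0$ gives $v_t\le M$. Put $\eta_t=nL_G\sum_{s=t}^{t+B_0-1}\alpha_s$.

For $t\le s<t+B_0$, apply (5) in round $s$ with $u=\bar x_t\in X_{\delta_s}$. This gives
$$W_{s+1}(\bar x_t)+D_s\le W_s(\bar x_t)+2nL_G\alpha_s\Delta_t.$$
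Summing over $s$ and using (A.2) and (3), we get
$$v_{t+B_0}^2+\frac{\Delta_t^2}R\le v_t^2+2\eta_t\Delta_t\le v_t^2+2R\eta_t^2+\frac{\Delta_t^2}{2R}.$$
Since $v_{t+B_0}\le\Delta_t$ and $R\ge1$, we have $\big(v_{t+B_0}+\frac{\Delta_t}{5R}\big)^2\le v_{t+B_0}^2+\frac{\Delta_t^2}{2R}$. Therefore
$$v_{t+B_0}+\frac{\Delta_t}{5R}\le v_t+\sqrt{2R}\,\eta_t. \tag{E.1}$$

For ii), sum (E.1) over $t=1,\dots,T$. Then use $v_1+\dots+v_{B_0}\le B_0M$ and $\eta_t\le nL_GB_0\alpha_t$.

For i), (E.1) and $v_t\le\Delta_t$ give $v_{t+B_0}\le\mu^{B_0}v_t+\sqrt{2R}\,\eta_t$. Iterating back to a time in $\{1,\dots,B_0\}$ yields
$$v_t\le\mu^{-B_0}\Big(M\mu^t+\sqrt{2R}\,nL_G\sum_{s=1}^{t-1}\mu^{t-s}\alpha_s\Big).$$
Finally, $\mu^{-B_0}\le2$ and $\|x_t^i-\bar x_t\|\le\sqrt\xi\,v_t$. ∎

## Appendix F. Proof of Theorem 2

**Parts i) and ii).** All the points $x_t^j$, $y_t^i$ and $x_{t+1}^i$ lie in a convex set of diameter $\Delta_t$. Using (A.1) for the third line, we obtain
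$$\begin{aligned}
f_t^i(x_t^k)&\le f_t^i(y_t^i)+L\Delta_t,\\
\langle G_t^i,y_t^i-u_t\rangle&\le\langle G_t^i,x_{t+1}^i-u_t\rangle+L_G\Delta_t,\\
W_t(u_t)&\le\|y_t^i-u_t\|^2+4M\Delta_t.
\end{aligned}\tag{F.1}$$

Insert these into (4) with $u=u_t$, sum over $i$, and apply (5). For Algorithm 1, $u_t\in X_{\delta_t}$ and $f_t(u_t)-f_t(x_t^*)\le nLM\delta_t/r$. For Algorithm 2, $u_t=x_t^*$ and $\operatorname{dist}(u_t,X_{\delta_t})\le M\delta_t/r$. In both cases,
$$\begin{aligned}
\mathbb E\big[f_t(x_t^k)-f_t(x_t^*)\big]\le{}&\mathbb E\Big[\frac{W_t(u_t)-W_{t+1}(u_t)}{2\alpha_t}-\frac{\sigma n}2W_t(u_t)\Big]\\
&+\mathbb E\Big[K\Delta_t-\frac{D_t}{2\alpha_t}\Big]+K_\delta\delta_t.
\end{aligned}\tag{F.2}$$
We sum each bracket on the right over $t=1,\dots,T$, on every run.

*The first bracket telescopes.* By (A.1), $W_{t+1}(u_t)\ge W_{t+1}(u_{t+1})-4M\vartheta_t$. Also $0\le W_t(u_t)\le4M^2$. The sum is therefore at most
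$$\frac{2M^2}{\alpha_1}+\frac12\sum_{t=2}^Tc_tW_t(u_t)+2M\sum_{t=1}^T\frac{\vartheta_t}{\alpha_t}. \tag{F.3}$$

*In the second bracket, the dissipation absorbs the disagreement.* The arithmetic–geometric mean inequality, (3) and the monotonicity of the stepsizes give
$$K\Delta_t\le K_2\alpha_t+\frac{\Delta_t^2}{2RB_0\alpha_t}\le K_2\alpha_t+\frac1{B_0}\sum_{s=t}^{t+B_0-1}\frac{D_s}{2\alpha_s}.$$
Use this for $t\le T-B_0+1$, and use $\Delta_t\le2M$ for the fewer than $B_0$ remaining rounds. Each $s\le T$ occurs in at most $B_0$ windows, so
$$\sum_{t=1}^T\Big(K\Delta_t-\frac{D_t}{2\alpha_t}\Big)\le K_1+K_2\sum_{t=1}^T\alpha_t. \tag{F.4}$$

Together, (F.2)–(F.4) prove (7). If $\sigma=0$, then $c_t\ge0$, and the first two terms of (F.3) total at most $2M^2/\alpha_T$. This proves (6).

For both parameter choices in the theorem, $(\delta_t-\delta_{t+1})/\alpha_t=O(1/t)$ and $\sum_{t\le T}\theta_t/\alpha_t=o(T)$. For the first choice, $1/\alpha_T$, $\sum_{t\le T}\alpha_t$ and $\sum_{t\le T}\delta_t$ are $O(\sqrt T)$. For the second, $c_t=0$ and both sums are $O(\log T)$. The rates follow.

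**Part iii).** Nonexpansiveness gives $z_{t+1}[i]\,\|y_t^i-x_{t+1}^i\|\le\alpha_tL_G$. Hence (D.2) with $u=\bar x_{t+1}$, together with $v_t^2\le W_t(\bar x_{t+1})$, yields
$$v_t^2-v_{t+1}^2-D_t\le2nL_G\alpha_t\Delta_t. \tag{F.5}$$
By (A.2) and (F.5), inequality (F.2) remains true when each $W_s(u)$ is replaced by $\|\bar x_s-u\|^2$ and the second bracket by $K'\Delta_t$. The first bracket telescopes as before. Theorem 1 ii) bounds $K'\sum_{t\le T}\Delta_t$ by $K_1'+K_2'\sum_{t\le T}\alpha_t$. ∎

## Appendix G. Proof of the claim in Remark 1

This appendix serves only to compare constants, and Theorems 1 and 2 do not depend on it. The identification of $\pi_s$ and the unrolling below are the usual arguments, as in [1, 3].

Let $A_t[i,j]=w_t^{ij}/z_{t+1}[i]$, $\Phi_{t,s}=A_t\cdots A_s$ and $\Phi_{t,t+1}=I$. Suppose we are given $C>0$, $\lambda\in(0,1)$ and vectors $\pi_s$ with $|\Phi_{t,s}[i,j]-\pi_s[j]|\le C\lambda^{t-s}$ for $t\ge s$. Letting $t\to\infty$ in $z_s^\top=z_{t+1}^\top\Phi_{t,s}$ gives $\pi_s=z_s$. In particular, $\bar x_t$ is the average used in [1].

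Put $q_1^j=x_1^j$ and $q_{s+1}^j=x_{s+1}^j-y_s^j$ for $s\ge1$, so that $\|q_{s+1}^j\|\le\xi L_G\alpha_s$. Then
$$x_{t+1}^i-\bar x_{t+1}=\sum_{s=1}^{t+1}\sum_j\big(\Phi_{t,s}[i,j]-z_s[j]\big)q_s^j.$$
Thus $e_t=\max_i\|x_t^i-\bar x_t\|$ satisfies
$$\sum_{t=1}^{T+1}e_t\le S:=(n\tau+2)\Big(M+\xi L_G\sum_{t=1}^T\alpha_t\Big).$$

In the proof of part iii), the third line of (F.1) is needed only with $\|\bar x_t-u_t\|^2$ on the left. The four occurrences of $\Delta_t$ in (F.1) and (F.5) can then be replaced, in order, by $2e_t$, $\xi L_G\alpha_t$, $e_t$ and $e_{t+1}$. By (8), their total contribution is at most
$$n(2L+2M\sigma+L_G)S+n\xi L_G^2\sum_{t=1}^T\alpha_t\le2n(L+L_G+M\sigma)S\le C_1+C_2\sum_{t=1}^T\alpha_t.$$
So part iii) holds with $C_1$ and $C_2$. Taking $\sigma=0$ gives part i) with these constants. ∎
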